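# On the limit region determined by the expected signs of rank permutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\tau_n$ be the expected sign of the permutation formed by the ranks of $n$ observations from a copula. Then $\tau_2$ is Kendall's $\tau$ and $\tau_3=3\tau-2\rho$, where $\rho$ is Spearman's coefficient. The exact $\tau$-$\rho$ region is therefore a linear image of the region of all pairs $(\tau_2,\tau_3)$. We ask what becomes of this region further along the sequence, and determine its limit. As $n$ grows through the multiples of four, the region of all pairs $(\tau_n,\tau_{n+1})$ converges to a non-convex set bounded by six segments and an arc of a parabola. More generally, we find the limit region of four consecutive terms and the exact order of convergence. For a fixed copula, $\tau_n$ tends to zero unless the copula or its reflection is a straight shuffle of $M$, and we list all limits that occur.

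## 1 Introduction

Kendall's $\tau$ and Spearman's $\rho$ can both be read off from the parity of a small sample. Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent observations with continuous margins and copula $A$. Let $\sigma_n$ be the permutation that sends the rank of $X_i$ to the rank of $Y_i$ within the first $n$ observations, and set

$$\tau_n(A)=\mathbb E\operatorname{sgn}(\sigma_n)=\mathbb E\prod_{1\le i<j\le n}\operatorname{sgn}\big((X_i-X_j)(Y_i-Y_j)\big),\tag{1}$$

with $\tau_0=\tau_1=1$. Thus $(1-\tau_n)/2$ is the probability that the number of discordant pairs is odd. The first non-trivial terms are

$$\tau_2=\tau,\qquad \tau_3=3\tau-2\rho .\tag{2}$$

The inequality of Daniels (1950) says precisely that $|\tau_3|\le1$. The number $\tau_3$ is also the circular rank correlation of Fisher and Lee (1982).

Improving on Durbin and Stuart (1951), Schreyer, Paulin and Trutschnig (2017) determined the set of all pairs $(\tau,\rho)$. Their proof compares the weight of the inversions of a shuffle with the weight of a certain family of triples, and these are exactly the triples of sign $-1$. By (2), their theorem describes the first of the sets

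$$\Omega_n=\{(\tau_n(A),\tau_{n+1}(A)):A\text{ a copula}\},\qquad n\ge2 .$$

Exact regions are now known for many other coefficients (see Ansari and Rockel, 2026; Kokol Bukovšek et al., 2026) and for densities of some short patterns (Kenyon et al., 2020). We know of no work on the sets $\Omega_n$ with $n>2$. Do they have a limit shape, and which dependence structures keep the parity of a large sample biased?

We answer both questions. Define

$$\Gamma=\Big\{(x,y):\ x\ge-\tfrac12,\ \ -\tfrac14\le y\le1,\ \ x+y\ge-\tfrac12,\ \ -1\le x-y\le\tfrac12,\ \ 2x\le1+y^2\Big\}.\tag{3}$$

The boundary of $\Gamma$ consists of the polygonal line through

$$(1,1),\quad(0,1),\quad(-\tfrac12,\tfrac12),\quad(-\tfrac12,0),\quad(-\tfrac14,-\tfrac14),\quad(\tfrac14,-\tfrac14),\quad(\tfrac12,0)$$

and an arc of a parabola, which bends inwards and returns to $(1,1)$. We prove (Theorems 3.4 and 5.1) that, in the Hausdorff metric,

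$$\Omega_{4k}\to\Gamma,\qquad\Omega_{4k+2}\to\Gamma\cup(-\Gamma).$$

In fact we obtain the limit region of four consecutive terms. It follows, for instance, that the largest possible probability of an odd rank permutation is $\frac34+O(1/n)$ for $n\equiv0$ and $\frac58+O(1/n)$ for $n\equiv1\pmod4$.

Most points of $\Gamma$ can only be approached by copulas that vary with $n$. For a fixed copula, $\tau_n\to0$ unless the copula or its reflection is a straight shuffle of $M$. The possible limits of $(\tau_{4k},\tau_{4k+1})$ are exactly the points of $\Gamma$ of the form $2^{-j}(\varepsilon_1,\varepsilon_2)$ with an integer $j\ge0$ and $\varepsilon_1,\varepsilon_2\in\{-1,0,1\}$ (Theorem 5.4).

Section 2 fixes notation. Section 3 expresses Poisson averages of the $\tau_n$ through Gauss sums of permutations and constructs the points of $\Gamma$. Section 4 shows that no other limit points occur. Section 5 completes the description of the limit region and treats fixed copulas, including the speed at which their bias disappears. Section 6 lists open problems, and three technical lemmas are proved in the Appendix.

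## 2 Notation and Preliminaries

We write $\mathcal C$ for the compact space of bivariate copulas with the uniform metric, and $\mu_A$ for the measure of $A\in\mathcal C$. As usual, $M$, $W$ and $\Pi$ are the comonotone, countermonotone and product copulas (see Nelsen, 2006). If $(X,Y)$ has law $\mu_A$, the *reflection* $A^-$ is the copula of $(X,1-Y)$. We call $A$ *mutually completely dependent* if each of $X,Y$ is almost surely a function of the other. All constants implied by $O(\cdot)$ are absolute.

The integrand in (1) is bounded, and it is continuous outside the null set of ties. Hence $\tau_n$ is continuous on $\mathcal C$. It is unchanged when $X$ and $Y$ are interchanged, and

$$\tau_n(A^-)=(-1)^{\binom n2}\tau_n(A).\tag{4}$$

To verify (2), put $s_{ij}=\operatorname{sgn}(X_i-X_j)$ and $s'_{ij}=\operatorname{sgn}(Y_i-Y_j)$. Then $s_{12}s_{13}s_{23}=s_{12}+s_{23}+s_{31}$, and likewise for $s'$. Multiply the two identities and use $\tau=\mathbb E s_{12}s'_{12}$ and $\rho=3\,\mathbb E s_{12}s'_{13}$.

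Let $\sigma\in S_m$ and let $\mathbf u$ belong to the unit simplex $\Delta_m$. Cut $[0,1]$ into consecutive pieces of lengths $u_1,\dots,u_m$, and translate them so that the $i$-th piece takes position $\sigma(i)$. The copula $A_{\sigma,\mathbf u}$ concentrated on the graph of this map is a *straight shuffle* of $M$. Straight shuffles are dense in $\mathcal C$ (Mikusiński, Sherwood and Taylor, 1992).

The *inversion graph* of $\sigma$ has vertices $1,\dots,m$, with $i<j$ adjacent if $\sigma(i)>\sigma(j)$. Graph terminology applied to $\sigma$ always refers to this graph. A set $R$ of vertices induces a permutation $\sigma|_R$, whose inversion graph is the induced subgraph. The direct sum $\sigma\oplus\sigma'$ corresponds to the disjoint union of graphs and to the ordinal sum of shuffles.

Let $B$ be the adjacency matrix over the field $\mathbb F_2$. Its rank is an even number $2g$, and we call $g=g(\sigma)$ the *genus*. For $\xi\in\mathbb F_2^m$ put

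$$q(\xi)=\sum_{i<j}B_{ij}\xi_i\xi_j,\qquad\ell(\xi)=\sum_i\xi_i .$$

Then $(-1)^{q(\xi)}$ is the sign of the permutation induced on the support of $\xi$. Both $q$ and $q+\ell$ are quadratic forms with polar form $B$.

We use two classical results.

**(Q)** (Lidl and Niederreiter, 1997, Section 6.2.) Let $Q$ be a quadratic form on $\mathbb F_2^m$ whose polar form has rank $2g$. If $Q$ does not vanish on the radical of the polar form, the mean of $(-1)^Q$ is $0$. Otherwise the mean is $\pm2^{-g}$, and $Q$ induces a non-degenerate form on the quotient by the radical. This induced form is determined up to isometry by $g$ and the sign of the mean.

**(BK)** (van den Berg and Kesten, 1985.) Let the elements of a finite set be selected independently. The probability that two increasing events are witnessed by disjoint sets of selected elements is at most the product of their probabilities.

## 3 Basic properties of $\tau_n$ and some results on shuffles

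We first let the sample size be Poisson distributed. For $A\in\mathcal C$, $z\in\mathbb C$ and $t>0$ set

$$F_A(z)=\sum_{n\ge0}\tau_n(A)\frac{z^n}{n!},\qquad f_A^\pm(t)=e^{-t}F_A(\pm t),\qquad f_A=(f_A^+,f_A^-).$$

Since $|\tau_n|\le1$, these quantities are continuous in $A$. As in Schreyer et al. (2017), closed conditions on them need only be checked for straight shuffles.

The *Gauss sums* of $\sigma\in S_m$ are

$$G^+(\sigma)=2^{-m}\sum_\xi(-1)^{q(\xi)},\qquad G^-(\sigma)=2^{-m}\sum_\xi(-1)^{q(\xi)+\ell(\xi)} .$$

We write $G=(G^+,G^-)$, with $G=(1,1)$ for the empty permutation. For $\mathbf r\in[0,1]^m$ let $R$ contain each vertex $i$ independently with probability $r_i$, and define

$$G_\sigma(\mathbf r)=\mathbb E\,G(\sigma|_R).$$

This function is affine in each $r_i$. We call $(\sigma,\mathbf r)$ *anchored* if $r_i=1$ for some $i$. Finally, with $c_0=\cosh$ and $c_1=\sinh$, put

$$F_\sigma(\mathbf z)=\sum_{\xi\in\mathbb F_2^m}(-1)^{q(\xi)}\prod_{i=1}^mc_{\xi_i}(z_i),\qquad\mathbf z\in\mathbb C^m .$$

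**Lemma 3.1.**

*(a) If $N$ is Poisson with mean $2t$ and independent of the observations, then $f_A(t)=\mathbb E\,G(\sigma_N)$.*

*(b) If $A=A_{\sigma,\mathbf u}$, then $F_A(z)=F_\sigma(z\mathbf u)$.*

*(c) If $t_i\ge0$ and $r_i=1-e^{-2t_i}$ for all $i$, then $e^{-\sum t_i}F_\sigma(\pm\mathbf t)=G^\pm_\sigma(\mathbf r)$.*

*Proof.* (a) We have $\mathbb E\,G^\pm(\sigma_n)=2^{-n}\sum_j\binom nj(\pm1)^j\tau_j$. Multiply by $e^{-2t}(2t)^n/n!$ and sum over $n$.

(b) Two observations are discordant exactly when their pieces are adjacent in the inversion graph. If $n_i$ observations fall into the $i$-th piece, the sign is therefore $(-1)^{q(\mathbf n\bmod2)}$. Hence

$$F_A(z)=\sum_{\mathbf n}(-1)^{q(\mathbf n\bmod 2)}\prod_i\frac{(u_iz)^{n_i}}{n_i!},$$

and it remains to group the terms by parity.

(c) A uniformly chosen subset of $R$ contains the vertices independently, with probabilities $r_i/2=e^{-t_i}\sinh t_i$. The complementary probabilities are $e^{-t_i}\cosh t_i$. ∎

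By (Q), each Gauss sum is $0$ or $\pm2^{-g}$. In small genus the signs are restricted, and these restrictions produce the shape of $\Gamma$. The next lemma is proved in the Appendix.

**Lemma 3.2.** *Let $\sigma$ be a non-empty permutation of genus $g$.*

*(i) If $g=0$, then $G(\sigma)=(1,0)$.*

*(ii) If $g=1$, then $G^+\in\{0,\frac12\}$ and $G^-\in\{0,-\frac12\}$. If in addition $\sigma$ contains a triangle, then $G^+=0$.*

*(iii) If $g=2$ and $G^->0$, then $\sigma$ has exactly two components, both of genus one, and $G^+\ge0$.*

Gauss sums are multiplicative over components. Writing $\odot$ for the coordinatewise product in $\mathbb R^2$, we therefore have

$$G_{\sigma\oplus\sigma'}(\mathbf r,\mathbf r')=G_\sigma(\mathbf r)\odot G_{\sigma'}(\mathbf r').\tag{5}$$

Placing a new largest entry in front of $\sigma$ replaces $q$ by $q+\xi_0\ell$. It acts on $G(\sigma)$ by

$$(a,b)\mapsto\tfrac12(a+b,\ b-a).\tag{6}$$

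Let $L(a,b)=(a+b,a-b)$ and $K=L^{-1}(\Gamma)$. The set $K$ is given by

$$a\ge-\tfrac14,\qquad-\tfrac12\le b\le\tfrac14,\qquad a+b\ge-\tfrac12,\qquad-\tfrac14\le a-b\le1\tag{7}$$

together with $(1-a-b)^2\ge4ab$. On $K$ we have $a\le1$, because $x,y\le1$ on $\Gamma$. The quadratic inequality is automatic unless $a,b>0$, and for $a,b\in(0,1]$ it is equivalent to

$$\sqrt a+\sqrt b\le1.\tag{8}$$

The lower boundary of the $\tau$-$\rho$ region is traced by the *prototypes* of Schreyer et al. (2017). These are straight shuffles with a decreasing permutation and with pieces of equal length, except for one that may be shorter. By Lemma 3.1(c), a short piece with length of order $1/t$ leads to $\mathbf r\approx(1,\dots,1,r)$. Such vectors and their direct sums produce all of $K$.

**Lemma 3.3.** *Every point of $K$ equals $G_\sigma(\mathbf r)$ for an anchored pair with at most seven vertices.*

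*Proof.* Let $p_m$ be the value of $G$ at the decreasing permutation of length $m$. By (6),

$$p_1=(1,0),\quad p_2=(\tfrac12,-\tfrac12),\quad p_3=(0,-\tfrac12),\quad p_4=(-\tfrac14,-\tfrac14),\quad p_5=(-\tfrac14,0),\quad p_6=(-\tfrac18,\tfrac18).$$

The decreasing permutation of length $m+1$ with $\mathbf r=(1,\dots,1,r)$ yields the segment $[p_m,p_{m+1}]$.

For each $a\in[-\frac14,1]$, the vertical section of $K$ is an interval containing $0$. The lower endpoints of these intervals form the segments $[p_1,p_2]$, $[p_2,p_3]$ and $[p_3,p_4]$. From left to right, the upper endpoints form

$$[p_5,p_6],\qquad p_2\odot[p_4,p_3],\qquad p_2\odot[p_3,p_2],\qquad\{p\odot p:p\in[p_2,p_1]\}.$$

The last set is the arc $\{((1-s)^2,s^2):0\le s\le\frac12\}$. By (5), all endpoints are attained by anchored pairs with at most six vertices. Appending an isolated vertex with probability $r$ multiplies the value by $(1,1-r)$, which fills the sections. ∎

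Now set

$$T_k(A)=(\tau_{4k},\tau_{4k+1},\tau_{4k+2},\tau_{4k+3})(A),\qquad\Gamma^*=\{(x,y,\varepsilon x,\varepsilon y):(x,y)\in\Gamma,\ \varepsilon=\pm1\}.$$

**Theorem 3.4.** *There is a constant $C$ such that $\operatorname{dist}(T_k(A),\Gamma^*)\le C/k$ for all $A\in\mathcal C$ and all $k\ge1$.*

**Remark 3.5.** The Gauss sum of a single permutation is known from the theory of interval exchanges. For irreducible $\sigma$, the number $g(\sigma)$ is the genus of the associated translation surface. A non-zero $G^-(\sigma)$ records by its sign the spin parity used by Kontsevich and Zorich (2003). Up to normalisation and reversal, $G^-$ is the Arf function of De Mourgues and Sportiello (2017). Quadratic forms over $\mathbb F_2$ were used to bias subgraph counts by Thomason (1989); see also Jagger, Šťovíček and Thomason (1996).

## 4 Proof of the main theorem

The proof of Theorem 3.4 has four steps.

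1. Anchored pairs take their values in $K$.
2. The functions $F_\sigma$ satisfy a growth bound that does not depend on $\sigma$.
3. This bound allows any pair to be anchored at a small cost.
4. The same bound allows us to return to a fixed sample size.

*Step 1.* Since $K$ is not convex, it is not enough to check single permutations. The independence of the vertices of $R$ is essential.

**Lemma 4.1.** *If $(\sigma,\mathbf r)$ is anchored, then $G_\sigma(\mathbf r)\in K$.*

*Proof.* The Gauss sums of every non-empty permutation satisfy (7). For $g\le1$ this follows from Lemma 3.2(i) and (ii). For $g\ge2$ the only pair allowed by (Q) that violates (7) is $(-\frac14,\frac14)$, and Lemma 3.2(iii) excludes it. Since $R$ is never empty, $(a,b)=G_\sigma(\mathbf r)$ satisfies (7). It remains to prove (8) when $a,b>0$.

Fix a vertex $o$ with $r_o=1$. Let $R_1$ be the set of neighbours of $o$ in $R$, and let $R_2=R\setminus(R_1\cup\{o\})$. The random sets $R_1$ and $R_2$ are independent. Define

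$$\begin{aligned}I_1&=\mathbf 1\{R_1\ne\emptyset\},&I_2&=\mathbf 1\{R_2\text{ contains an edge}\},\\ J&=\mathbf 1\{R_1\text{ contains an edge}\},\qquad&J'&=J\cdot\mathbf 1\{|R_1|\ge3\}.\end{aligned}$$

Write $G^\pm$ and $g$ for the Gauss sums and the genus of $\sigma|_R$. We claim that

$$G^+\le\Big(1-\frac{I_1}2\Big)\Big(1-\frac{I_2}2\Big)-\frac{J(1-I_2)}4,\qquad G^-\le\frac{I_1I_2}4+\frac{J'(1-I_2)}8 .\tag{9}$$

The first inequality follows from $G^+\le1$ and three observations.

- If $I_1=1$ or $I_2=1$, then $g\ge1$, so $G^+\le\frac12$.
- If $I_1=I_2=1$, take $i\in R_1$ and an edge $jk$ in $R_2$. The adjacency matrix of $\{o,i,j,k\}$ is non-singular. Hence $g\ge2$ and $G^+\le\frac14$.
- If $J=1$, there is a triangle through $o$. Hence $G^+\le\frac14$ by Lemma 3.2(ii) and (Q).

For the second inequality we may assume $G^->0$. Then $g\ge2$ by Lemma 3.2, so $G^-\le\frac14$. Also $I_1=1$, because an isolated vertex contributes a factor $0$ to $G^-$. This settles the case $I_2=1$.

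Suppose now that $I_2=0$. Genus two is impossible, since the component not containing $o$ in Lemma 3.2(iii) would provide an edge in $R_2$. Thus $g\ge3$ and $G^-\le\frac18$. The adjacency matrix vanishes outside the rows and columns of $R_1$, so $|R_1|\ge g\ge3$. If $R_1$ contained no edge, averaging over the coordinates in $R_2\cup\{o\}$ would give

$$G^-=2^{-|R_1|}\sum_{S\subseteq R_1}(-1)^{|S|}\,\mathbf 1\{\text{each vertex of }R_2\cup\{o\}\text{ has an odd number of neighbours in }S\}.$$

The condition at $o$ forces $|S|$ to be odd, which would make $G^-\le0$. Hence $J'=1$, and (9) is proved.

The event $\{J'=1\}$ is the disjoint occurrence of the increasing events $\{J=1\}$ and $\{I_1=1\}$. By (BK), $\mathbb EJ'\le\mathbb EJ\cdot\mathbb EI_1$. Put

$$\alpha=\tfrac12\mathbb EI_1,\qquad\beta=\tfrac12\mathbb EI_2,\qquad\delta=\tfrac14(1-2\beta)\,\mathbb EJ .$$

Both $\alpha$ and $\beta+\delta$ lie in $[0,\frac12]$. Taking expectations in (9) gives

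$$a\le(1-\alpha)(1-\beta)-\delta\le(1-\alpha)(1-\beta-\delta),\qquad b\le\alpha(\beta+\delta).$$

The Cauchy–Schwarz inequality now yields $\sqrt a+\sqrt b\le1$. ∎

*Step 2.* We multiply two copies of $F_\sigma$ and use the fact that differences of a quadratic form are affine. Ivanov, Pavlovic and Viola (2023) use this device to bound correlations of quadratic polynomials with modular counting functions.

**Lemma 4.2.** *For $\sigma\in S_m$ and $\mathbf z,\mathbf w\in\mathbb C^m$,*

$$|F_\sigma(\mathbf z)F_\sigma(\mathbf w)|\le\exp\sum_{i=1}^m\max\{|w_i+z_i|,|w_i-z_i|\}.$$

*Proof.* Denote the two summation variables by $\xi$ and $\xi+\eta$. We have $q(\xi)+q(\xi+\eta)=q(\eta)+\sum_i\xi_i(B\eta)_i$, so for fixed $\eta$ the sum over $\xi$ factorises. With $\varepsilon_i(\eta)=(-1)^{(B\eta)_i}$, the addition formulas for $\cosh$ and $\sinh$ give

$$F_\sigma(\mathbf z)F_\sigma(\mathbf w)=\sum_\eta(-1)^{q(\eta)}\prod_ic_{\eta_i}\big(w_i+\varepsilon_i(\eta)z_i\big).$$

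Let $M_i$ be the $i$-th maximum in the statement. Since $c_0$ and $c_1$ have non-negative Taylor coefficients, the $i$-th factor has modulus at most $c_{\eta_i}(M_i)$. Summing over $\eta$ gives $\prod_ie^{M_i}$. ∎

By Lemma 3.1(b) and density, $|F_A(z)F_A(w)|\le\exp\max\{|w+z|,|w-z|\}$ for every copula. In particular, for $z\in\mathbb C$ and $t>0$,

$$|F_A(z)|\le e^{\max\{|\operatorname{Re}z|,|\operatorname{Im}z|\}},\qquad|F_A(\pm t)F_A(it)|\le e^{\sqrt2\,t}.\tag{10}$$

Below, $\Sigma$ denotes the sector $\{z:|\operatorname{Im}z|\le\operatorname{Re}z\}$. It contains the disc with centre $1$ and radius $1/\sqrt2$.

*Step 3.* We find a vertex whose presence has little effect.

**Lemma 4.3.** *For all $A\in\mathcal C$ and $t>0$ we have $\operatorname{dist}(f_A(t),K)\le\sqrt2/t$.*

*Proof.* We may assume $A=A_{\sigma,\mathbf u}$. Put $\mathbf t=t\mathbf u$ and $h^\pm(\mathbf z)=e^{-\sum z_i}F_\sigma(\pm\mathbf z)$. Lemma 4.2, applied to complex conjugate arguments, gives $|h^\pm|\le1$ on $\Sigma^m$. For any signs $\varepsilon_i$, the function

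$$\zeta\mapsto h^\pm\big(t_1(1+\varepsilon_1\zeta),\dots,t_m(1+\varepsilon_m\zeta)\big)$$

is therefore bounded by $1$ for $|\zeta|\le1/\sqrt2$. Choose $\varepsilon_i$ as the sign of the real number $\partial_ih^\pm(\mathbf t)$. Cauchy's estimate then gives $\sum_it_i|\partial_ih^\pm(\mathbf t)|\le\sqrt2$. Hence some vertex $o$ satisfies

$$|\partial_oh^+(\mathbf t)|+|\partial_oh^-(\mathbf t)|\le2\sqrt2/t .$$

By Lemma 3.1, $f_A^\pm(t)=h^\pm(\mathbf t)=G_\sigma^\pm(\mathbf r)$ with $r_i=1-e^{-2t_i}$. Thus $\partial_oh^\pm=2(1-r_o)\,\partial G^\pm_\sigma/\partial r_o$. As $G^\pm_\sigma$ is affine in $r_o$, raising $r_o$ to $1$ changes it by exactly $\frac12\partial_oh^\pm(\mathbf t)$. The resulting point lies in $K$ by Lemma 4.1. ∎

*Step 4.* The following lemma is a form of analytic de-Poissonisation (Jacquet and Szpankowski, 1998) with four dominant directions. Its proof, which uses only the first bound in (10), is in the Appendix.

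**Lemma 4.4.** *For $A\in\mathcal C$, $n\ge1$ and $t>0$ with $|t-n|\le4$,*

$$\tau_n(A)=\sum_{\omega^4=1}\omega^{-n}e^{-t}F_A(\omega t)+O(1/n).$$

*Proof of Theorem 3.4.* Let $t=4k$, $(x,y)=L(f_A(t))$ and $(x',y')=L(f_{A^-}(t))$. By (4),

$$x'+iy'=2e^{-t}F_A(it).\tag{11}$$

Lemma 4.4 therefore reads

$$T_k(A)=(x,y,x,y)+(x',y',-x',-y')+O(1/k).\tag{12}$$

By Lemma 4.3, both $(x,y)$ and $(x',y')$ are within $O(1/k)$ of $\Gamma$. By (10) and (11), the product of their Euclidean norms is at most $4e^{-(2-\sqrt2)t}$. So one of the two vectors in (12) is exponentially small, and the other is within $O(1/k)$ of $\Gamma^*$. ∎

## 5 Additional related results

We now show that every point of $\Gamma^*$ is a limit point.

**Theorem 5.1.** *There are constants $c,C>0$ such that, for every $k\ge1$, the Hausdorff distance between $T_k(\mathcal C)$ and $\Gamma^*$ lies between $c/k$ and $C/k$.*

*Proof.* Let $(x,y)\in\Gamma$. By Lemma 3.3, $(x,y)=L(G_\sigma(\mathbf r))$ with $\sigma\in S_m$, $m\le7$ and $r_o=1$ for some $o$. Put $t=4k$ and, with $\log0=-\infty$,

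$$t_i=\min\{-\tfrac12\log(1-r_i),\ t/m\}\quad(i\ne o),\qquad t_o=t-\sum_{i\ne o}t_i\ge t/m .$$

Then $|1-e^{-2t_i}-r_i|\le e^{-2t/m}$ for every $i$. For $A=A_{\sigma,\mathbf t/t}$, Lemma 3.1 gives $L(f_A(t))=(x,y)+O(e^{-2t/7})$ and $|F_A(it)|\le2^m$. By (11) and (12),

$$T_k(A)=(x,y,x,y)+O(1/k).$$

By (4), $T_k(A^-)=(x,y,-x,-y)+O(1/k)$. Together with Theorem 3.4 this proves the upper bound.

For the lower bound take $\sigma=21$ and $\mathbf u=(\frac1{8k},1-\frac1{8k})$. With $\lambda=1-\frac1{4k}$ we get $F_A(z)=\cosh(\lambda z)+\sinh z$. Hence $T_k(A)=(\lambda^{4k},1,\lambda^{4k+2},1)$, whose distance from $\Gamma^*$ is at least $\lambda^{4k}(1-\lambda^2)/\sqrt2\ge c/k$. ∎

Lemma 4.4 also gives $\tau_{n+4}=\tau_n+O(1/n)$. Theorem 5.1 therefore determines the limit region of any fixed number of consecutive terms, along each residue class modulo four.

**Corollary 5.2.** *We have $\Omega_{4k}\to\Gamma$ and $\Omega_{4k+2}\to\Gamma\cup(-\Gamma)$. The range of $\tau_n$ is an interval $[m_n,1]$ with*

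$$m_n=\begin{cases}-\frac12+O(1/n)&\text{if }n\equiv0\pmod4,\\[2pt] -\frac14+O(1/n)&\text{if }n\equiv1\pmod4,\\[2pt] -1&\text{if }n\equiv2,3\pmod4.\end{cases}$$

*Proof.* The space $\mathcal C$ is compact and connected, $\tau_n(M)=1$ and $\tau_n(W)=(-1)^{\binom n2}$. The rest follows from Theorem 5.1 by projection. ∎

We turn to a fixed copula. Extend $\sigma\in S_m$ by $\sigma(0)=0$ and $\sigma(m+1)=m+1$. An index $i\in\{0,\dots,m\}$ is a *breakpoint* if $\sigma(i+1)\ne\sigma(i)+1$, and $\operatorname{bp}(\sigma)$ denotes the number of breakpoints. The next lemma comes from a rank formula of the kind introduced by Cohn and Lempel (1972). A direct proof is in the Appendix.

**Lemma 5.3.** *Every permutation satisfies $\operatorname{bp}(\sigma)\le4g(\sigma)$.*

**Theorem 5.4.** *For every $A\in\mathcal C$ the sequence $T_k(A)$ converges.*

*(a) If $A=A_{\sigma,\mathbf u}$ with all $u_i>0$, and $(x,y)=L(G(\sigma))$, then $T_k(A)\to(x,y,x,y)$ and $T_k(A^-)\to(x,y,-x,-y)$.*

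*(b) If neither $A$ nor $A^-$ is a straight shuffle, then $\tau_n(A)\to0$.*

*(c) The set of all limits of $(\tau_{4k}(A),\tau_{4k+1}(A))$ with $A\in\mathcal C$ is*

$$\Lambda=\Gamma\cap\bigcup_{j\ge0}2^{-j}\{-1,0,1\}^2 .$$

*Proof.* (a) By Lemma 3.1, $f_A(t)\to G(\sigma)$ and $|F_A(it)|\le2^m$. Apply (11), (12) and (4).

(b) By (12), it suffices to show that $f_A(t)\to0$ whenever $A$ is not a straight shuffle. By Lemma 3.1(a), (Q) and dominated convergence, this holds if $g(\sigma_n)\to\infty$ almost surely.

Let $A_n$ be the straight shuffle with permutation $\sigma_n$ and $n$ equal pieces. It differs from the empirical copula by $O(1/n)$, so $A_n\to A$ almost surely by the Glivenko–Cantelli theorem. Fix an outcome with this property. The sequence $g(\sigma_n)$ is non-decreasing, because each inversion graph is an induced subgraph of the next.

Suppose that it is bounded by $g_0$. Merge neighbouring pieces of $A_n$ that are not separated by a breakpoint. By Lemma 5.3, $A_n$ is then a straight shuffle with at most $m=4g_0+1$ pieces. Such shuffles form a compact set, being the continuous image of $S_m\times\Delta_m$. Hence $A$ is a straight shuffle, a contradiction.

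(c) For non-empty $\sigma$ we have $L(G(\sigma))\in\Lambda$, by Lemma 4.1, (Q) and Lemma 3.2(i). So all limits lie in $\Lambda$, and $\Pi$ gives the origin.

The set of values $L(G(\sigma))$ contains $(1,1)$. By (6), and by (5) applied to $21\oplus\sigma$, it is invariant under

$$\phi(x,y)=\tfrac12(x-y,x+y)\qquad\text{and}\qquad\psi(x,y)=\tfrac12(y,x).$$

Let *level $j$* consist of the non-zero points of $\Gamma\cap2^{-j}\{-1,0,1\}^2$.

- Level $0$ consists of $(1,1)$ and $\phi(1,1)=(0,1)$.
- Level $1$ consists of five points: $\psi(1,1)=(\frac12,\frac12)$, $\psi(0,1)=(\frac12,0)$, $\phi(\frac12,\frac12)=(0,\frac12)$, $\phi(0,1)=(-\frac12,\frac12)$ and $\phi(-\frac12,\frac12)=(-\frac12,0)$.
- Level $2$ has eight points. The five with $x\ge0$ form the image of level $1$ under $\psi$. The others are $\phi(-\frac12,0)$, $\phi(0,\frac12)$ and $\phi(\phi(0,\frac12))$.

For $j\ge2$ the map $\psi$ sends level $j$ onto level $j+1$. Thus all of $\Lambda$ is attained. ∎

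The limit in (a) does not depend on the lengths of the pieces. For a prototype with $m$ pieces of positive length, (6) gives $x+iy=2^{1-m}(1+i)^m$. The values $m=1,\dots,5$ are five of the seven corners of $\Gamma$.

Our last result concerns the speed of convergence in (b). Put $\vartheta(A)=\limsup_n|\tau_n(A)|^{1/n}$.

**Theorem 5.5.**

*(a) If the singular component of $\mu_A$ has mass $s$, then $\vartheta(A)\le s$. This bound is attained for every $s\in[0,1]$.*

*(b) If $A$ is not mutually completely dependent, then $\vartheta(A)<1$.*

*(c) For every sequence $\epsilon_n\to0$ there is a mutually completely dependent copula with $\tau_n\to0$ and $\tau_n\ge\epsilon_n$ for all large $n$.*

*Proof.* If $A$ is the ordinal sum of $A'$ and $A''$ with lengths $s$ and $1-s$, conditioning on the number of observations in each block gives

$$F_A(z)=F_{A'}(sz)\,F_{A''}((1-s)z).\tag{13}$$

(a) Given $\epsilon>0$, average the density of the absolutely continuous component over the cells of a sufficiently fine $k\times k$ grid. This gives $\mu_A=\nu+\nu'$, where $\nu$ is uniform on each cell and has mass at most $1$, and the signed measure $\nu'$ has total variation at most $s+\epsilon$.

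Expand $\mu_A^{\otimes n}$ in (1). Consider a term with more than $k$ factors $\nu$, and split each of these factors into its cells. In every resulting product, two factors lie in the same vertical strip. Interchanging their first coordinates preserves the measure and reverses the sign of the integrand, so the term vanishes. For $n\ge k$ we obtain

$$|\tau_n(A)|\le\sum_{j\le k}\binom nj(s+\epsilon)^{n-j},$$

and hence $\vartheta(A)\le s+\epsilon$. For the ordinal sum of $M$ and $\Pi$, (13) gives $\tau_n=s^n+n(1-s)s^{n-1}$, so $\vartheta=s$.

(b) The number $\vartheta(A)$ is the exponential type of $F_A$. It equals the maximum of the continuous indicator function $H(\theta)=\limsup_{t\to\infty}t^{-1}\log|F_A(te^{i\theta})|$ (Boas, 1954, Chapters 2 and 5). By (10), $H(\theta)<1$ unless $\theta$ is a multiple of $\pi/2$. Identity (11) holds for every $t>0$, so it suffices to show that $f_A$ and $f_{A^-}$ decay exponentially. We treat $A$, since $A^-$ satisfies the same hypothesis.

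By symmetry, assume that $Y$ is not a function of $X$. Then there is $y_0$ such that

$$w(X)=\min\{\mathbb P(Y\le y_0\mid X),\ \mathbb P(Y>y_0\mid X)\}$$

has mean $\bar w>0$. Order $n$ observations by their first coordinates, and let $Z$ count the consecutive pairs whose second coordinates lie on different sides of $y_0$. All but at most one of these pairs are breakpoints, so $\operatorname{bp}(\sigma_n)\ge Z-1$.

Given all first coordinates and the preceding second coordinates, the $i$-th observation changes side with probability at least $w(X_{(i)})$, for each $i\ge2$. With $\kappa=2^{-1/4}$ this gives

$$\mathbb E\,\kappa^{Z}\le\mathbb E\prod_{i=2}^n\big(1-(1-\kappa)w(X_{(i)})\big)\le\kappa^{-1}\big(1-(1-\kappa)\bar w\big)^n .$$

By (Q) and Lemma 5.3, $|G^\pm(\sigma_n)|\le\kappa^{Z-1}$. Lemma 3.1(a) now yields $|f_A^\pm(t)|\le\kappa^{-2}e^{-2(1-\kappa)\bar wt}$.

(c) We may assume $\epsilon_n\ge n^{-1/2}$. Choose integers $1\le n_1<n_2<\cdots$ with $\epsilon_n\le2^{-j-2}$ for $n\ge n_j$. Choose $s_j>0$ with total sum $\frac12$ and $\sum_{i>j}s_i=1/(2n_{j+1})$ for $j\ge1$. Let $A$ be the ordinal sum of $M$, with length $\frac12$, and of copies of $A_{21,(1/2,1/2)}$ with lengths $s_1,s_2,\dots$. This copula is mutually completely dependent.

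By (13), the terms with $\omega\ne1$ in Lemma 4.4 have modulus at most $e^{-t/2}$. A Poisson sample has independent parts in different blocks, so Lemma 3.1(c) gives

$$\tau_n(A)=\prod_{j\ge1}\Big(1-\tfrac12(1-e^{-ns_j})^2\Big)+O(1/n).$$

Each factor is at most $1$ and tends to $\frac12$, so $\tau_n\to0$. The $j$-th factor is at least $\max\{\frac12,1-ns_j\}$. For $n_j\le n<n_{j+1}$ the product is therefore at least $2^{-j}(1-n\sum_{i>j}s_i)\ge2^{-j-1}\ge2\epsilon_n$. The error term is smaller than $\epsilon_n$ for large $n$. ∎

## 6 Conclusions and future work

Up to a linear change of coordinates, the $\tau$-$\rho$ region is the first member of a sequence of regions that converges along each residue class modulo four. Two of its features survive in the limit: $\Gamma$ is not convex, and its boundary comes from prototypes and their ordinal sums. Shuffles usually serve as a tool for approximation. Here they are singled out by the problem itself, since only straight shuffles and their reflections can keep the parity of the ranks biased.

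We have not determined $\Omega_n$ for any fixed $n\ge3$. Two questions seem natural.

**(P1)** Is $\tau_{4k}(A)\ge-\frac12$ for all $k\ge1$ and all $A\in\mathcal C$? We conjecture that it is. The bound would be sharp. For the prototype with four equal pieces, the even part of $F_A$ is $\frac32-\frac12\cosh z$, so $\tau_n=-\frac12$ for every even $n\ge2$.

**(P2)** What is the exact region of $(\tau,\rho,\tau_4)$?

## 7 Appendix

*Proof of Lemma 3.2.* (i) Here $q=0$, and $\ell$ is a non-zero linear form.

For the other parts, let $\bar e_i$ be the image of the $i$-th unit vector in the quotient by the radical of $B$. These images span the quotient, and $B(\bar e_i,\bar e_j)=B_{ij}$.

(ii) Let $ij$ be any edge. The quotient consists of $0$, $\bar e_i$, $\bar e_j$ and $\bar e_i+\bar e_j$. If $G^-\ne0$, the form induced by $q+\ell$ takes the values $0,1,1,1$ at these points, so $G^-=-\frac12$. If $G^+\ne0$, the form induced by $q$ takes the values $0,0,0,1$, so $G^+=\frac12$. In this case a common neighbour $k$ of $i$ and $j$ would satisfy $\bar e_k=\bar e_i+\bar e_j$, contradicting $q(e_k)=0$. So no edge lies in a triangle.

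(iii) Let $P$ be the plane $\mathbb F_2^2$ with the form that equals $1$ at all three non-zero vectors. Its Gauss sum is $-\frac12$. By (Q), the quotient with the form induced by $q+\ell$ is an orthogonal sum $P_1\perp P_2$ of two copies of $P$.

In this sum, the vectors of value $1$ are exactly the non-zero vectors of $P_1$ and of $P_2$. Each $\bar e_i$ has value $1$, so it lies in one of the two planes. Two vertices are adjacent exactly when their images are different vectors of the same plane. Since the images span the quotient, each plane contains at least two different images. Hence there are exactly two components, each of rank two. By (ii) and multiplicativity, $G^+\ge0$. ∎

*Proof of Lemma 4.4.* For $\omega^4=1$ put $h_\omega(z)=e^{-z}F_A(\omega z)$. By (10), $|h_\omega|\le1$ on $\Sigma$. Hence

$$h_\omega(n\zeta)=h_\omega(n)+b_\omega(\zeta-1)+O(|\zeta-1|^2)\qquad(\zeta\in\Sigma),\tag{14}$$

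where $b_\omega=nh_\omega'(n)$ satisfies $|b_\omega|\le\sqrt2$. For $|\zeta-1|\le\frac12$ this follows from Cauchy's estimates, and for the remaining $\zeta$ it follows from boundedness.

Define

$$k_n(\theta)=\frac{n!}{2\pi n^n}\exp(ne^{i\theta}-in\theta).$$

Cauchy's formula on the circle $|z|=n$, split into four arcs, gives

$$\tau_n(A)=\sum_{\omega^4=1}\omega^{-n}\int_{-\pi/4}^{\pi/4}h_\omega(ne^{i\theta})\,k_n(\theta)\,d\theta .$$

Expanding the exponential shows that

$$\int_{-\pi}^{\pi}k_n(\theta)\,d\theta=1,\qquad\int_{-\pi}^{\pi}(e^{i\theta}-1)k_n(\theta)\,d\theta=0 .$$

By Stirling's formula, $|k_n(\theta)|=O(\sqrt n\,e^{-2n\theta^2/\pi^2})$ on $[-\pi,\pi]$. So restricting these two integrals to $|\theta|\le\pi/4$ changes them by an exponentially small amount, and $\int\theta^2|k_n(\theta)|\,d\theta=O(1/n)$. Inserting (14) with $\zeta=e^{i\theta}$, we obtain

$$\tau_n(A)=\sum_{\omega^4=1}\omega^{-n}h_\omega(n)+O(1/n).$$

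Finally, (14) with $\zeta=t/n$ gives $h_\omega(t)=h_\omega(n)+O(1/n)$. ∎

*Proof of Lemma 5.3.* Label the columns of $B$ by the values of $\sigma$. Denote the rows by $b_1,\dots,b_m$, and put $b_0=b_{m+1}=0$. For $0\le i\le m$, the vector $b_i+b_{i+1}$ is the indicator of

- $\{k:\sigma(i)<k<\sigma(i+1)\}$ if $\sigma(i)<\sigma(i+1)$, and
- $\{k:\sigma(i+1)\le k\le\sigma(i)\}$ otherwise.

Let $d_j$ be the indicator of $\{1,\dots,j\}$, with $d_0=0$. In both cases

$$b_i+b_{i+1}=d_{\sigma(i)}+d_{\sigma(i+1)-1}.$$

The rule $\gamma(\sigma(i))=\sigma(i+1)-1$ defines a permutation $\gamma$ of $\{0,\dots,m\}$ that moves exactly $\operatorname{bp}(\sigma)$ points. The row space of $B$ is spanned by the vectors $d_j+d_{\gamma(j)}$. Since $d_0,\dots,d_m$ are affinely independent, its dimension is the sum of $l-1$ over the cycle lengths $l$ of $\gamma$. As $l-1\ge l/2$ for $l\ge2$, we get $2g(\sigma)\ge\operatorname{bp}(\sigma)/2$. ∎
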